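# MULTI-FACILITY PRODUCTION PLANNING WITH PIECEWISE-LINEAR CONVEX COSTS: A PARAMETRIC DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## PREFACE

### Nonmathematical Summary

A firm makes, stores and ships one product at a fixed, connected set of facilities over $n$ periods. Requirements are known, and costs are convex and piecewise linear. As requirements or capacity limits are revised, the cheapest plan follows one linear rule for a while and then switches to another. This study asks how many switches there can be.

The map of shipping routes decides the answer. Suppose that the facilities, counting the supplier, lie along a line. Then revisions confined to a fixed number of periods call for only polynomially many rules. On every other map, a revision in one period can call for exponentially many, and the optimal plan can be made to carry out any computation.

**Example:**

Facility $A$ starts with $\lambda$ units, and facility $B$ requires $\lambda$ units in period one. The first two periods offer the activities in Table 1. In period three $A$ sends whatever it has left to $B$, and in period four $C$ does the same. No other shipments are allowed, and all other storage and backlogging is free.

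Table 1

| Activity | Unit cost | Limit |
|---|---|---|
| Shipment from $A$ to $C$ in period one | 1 | 1 |
| Stock at $A$ after period one | 2 | 1 |
| Shipment from $C$ to $B$ in period two | 2 | 1 |
| Backlog at $B$ after period two | 1 | 1 |

For $\lambda=0,1,2$ the optimal shipment in period four is $0,1,0$. The stock at $C$ could instead be fed into a second system of this kind, and so on, with the number of reversals doubling each time. Our principal task is to show that no such indefinite compounding is possible on a line of fixed length.

## 1. Introduction and Summary

Veinott [18] studied a single plant with convex production and storage costs. He proved that optimal production responds monotonically to each requirement and each limit. From this he obtained a procedure that carries an optimal schedule along as the parameters change. We study how complicated such a family of schedules can be, in his model and when there are several facilities.

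Fix a connected graph $H$ with $w\ge2$ vertices. Its vertices are the facilities, including any suppliers, and its edges are the shipping routes. Veinott's model corresponds to a single edge. All shipping and storage costs are convex and piecewise linear, and they may vary from period to period. Let $K$ be their total number of linear pieces.

Table 2 gives our results. Its first two rows count, in the worst case, the linear pieces of the minimum cost as a function of the requirements and limits. Constants depend on $H$ and, in the first row, on the number of periods affected.

Table 2

| | $H$ is a path | $H$ is not a path |
|---|---|---|
| Parameters vary in a fixed number of periods | $K^{O(1)}$ | $2^{\Omega(K)}$ |
| All parameters move along a segment | $K^{\Theta(\log K)}$ | $2^{\Omega(K)}$ |
| Solving one problem with binary integer data | in NC | P-complete |

Here NC means solvable in polylogarithmic time by polynomially many processors. A P-complete problem has no such algorithm unless every problem solvable in polynomial time has one.

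The main result is the polynomial bound for paths. It covers serial systems with any fixed number of stages, with backlogging and with arbitrary shipping and storage limits. It does not depend on the sizes of the numbers. The superpolynomial lower bound in the second row holds already in Veinott's model.

The right-hand column includes a warehouse with three retailers, and three locations that ship to one another. The latter case shows that minimum cost flow is P-complete on planar networks of bounded treewidth. All our lower bounds use cost coefficients of exponential size.

Granot and Veinott [8] extended the monotonicity theory to general networks. In two-terminal series-parallel networks a greedy method works [2], and the cost has only linearly many pieces as a function of the throughput. Serial systems with several stages are in general not series-parallel, and we know of no earlier polynomial bound for them. For the related subjects of parametric closure and concave-cost flows on grids see [6] and [1]. A survey of parametric complexity is given in [15].

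Exponential growth in networks was discovered by Zadeh [19], and Disser and Skutella [5] used his construction to encode hard problems. The arrangement of arcs in our Theorem 3 is of the same kind. The order $K^{\Theta(\log K)}$ is familiar from parametric shortest paths [4], [10], and our halving argument follows Gusfield [10].

Maximum flow is P-complete in general [7] but is in NC at bounded treewidth [11]. Planar minimum cost flow is in NC when the data are polynomially bounded [16]. We know of no earlier P-completeness result for planar or bounded-treewidth minimum cost flow.

Section 2 sets out the model. Section 3 proves the bound for paths, and Section 4 turns it into a procedure. Section 5 contains the lower bounds.

## 2. Formulation of the Problem

Orient the edges of $H$ arbitrarily. Let $x_{et}$ be the shipment on edge $e$ in period $t$. Let $r_{it}$ be the requirement at facility $i$ in that period, and let $y_{it}$ be its closing inventory. Any of these may be negative. The constraints are

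$$y_{it}=y_{i,t-1}+\sum_{e\text{ into }i}x_{et}-\sum_{e\text{ out of }i}x_{et}-r_{it},\tag{1}$$

$$\underline x_{et}\le x_{et}\le\bar x_{et},\qquad \underline y_{it}\le y_{it}\le\bar y_{it}\tag{2}$$

for $t=1,\dots,n$, together with $y_{i0}=y_{in}=0$. We minimize

$$\sum_{e,t}c_{et}(x_{et})+\sum_{i,t}h_{it}(y_{it}).\tag{3}$$

Each cost function is convex and piecewise linear on a compact interval, and is infinite outside it. In computing $K$ we count at least one piece for every function, so $K\ge3n$.

The requirements and limits form the *parameter set* $p$. The minimum cost $G(p)$ is convex and piecewise linear where it is finite. Suppose that the optimal schedule is unique for each $p$ on a segment. Then it is affine wherever $G$ is, because there a convex combination of optimal schedules is optimal. Thus every reversal of an optimal quantity forces a new piece of $G$.

To recover Veinott's model, join a plant to a supplier. The supplier receives the plant's total requirement in period one, and stores at no cost within limits too wide to matter.

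A *block* $I$ is a set of consecutive periods. Let $V_I(y,y')$ be the minimum cost incurred in $I$, subject to (1) and (2), when the opening and closing inventory vectors are $y$ and $y'$.

## 3. The Fundamental Bound

**Theorem 1**

*For every $w$ there is a constant $c$ with the following property. If $H$ is a path on $w$ facilities, then for every parameter set and every block $I$, the epigraph of $V_I$ has at most $K^c$ vertices.*

The theorem says that a block of any length has a short exact summary. The fact that $V_I$ has only $2w$ arguments does not explain this, as Theorem 3 will show.

The proof removes the first facility in two half-steps, first its inventory and then its shipments. We begin with coordinates in which the two half-steps are the same operation. Similar coordinates occur in the theory of planar electrical networks [13].

### Chains

A *staircase* is the graph of the subdifferential of a closed proper convex piecewise-linear function of one variable. It consists of finitely many maximal horizontal and vertical segments, which we call its *sides*. Translation, multiplication by $-1$ and interchange of the coordinates all preserve staircases.

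A *chain of width $k$* is a sequence of steps $s=1,\dots,m$. Each step has a *level* $i(s)\in\{1,\dots,k\}$ and a staircase $\Gamma_s$. The *size* of the chain is the total number of sides. A *run* is a choice of points $(\xi_s,\zeta_s)\in\Gamma_s$ such that, for some $v\in\mathbb R^k$ and all $s$,

$$\xi_s=v_{i(s)}+\sum_{s'<s,\ |i(s')-i(s)|=1}\zeta_{s'}.\tag{4}$$

We write $\Delta$ for the difference between two runs. Always $\Delta\xi_s\Delta\zeta_s\ge0$. The runs are *separated* if this inequality is strict for some $s$.

A run restricted to consecutive steps is a run of the shorter chain. Also, suppose that $\zeta_s$ is prescribed at every step of level 1. Then the other steps form a chain of width $k-1$, in which the prescribed values merely translate the staircases that had level 2.

Every chain has an associated network. Put $w=\lfloor k/2\rfloor+1$. Draw $w$ horizontal *lanes* from abscissa $\frac12$ to $m+\frac12$, with lane 1 on top. Let $\epsilon_i=(-1)^{i-1}$.

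* A step $s$ of level $2i-1$ is a short rightward arc inserted in lane $i$ at abscissa $s$. Its flow is $\epsilon_i\xi_s$, and the price rises along it by $\epsilon_i\zeta_s$.
* A step $s$ of level $2i$ is a vertical arc, or *rung*, from lane $i$ to lane $i+1$ at abscissa $s$. Its flow is $-\epsilon_i\zeta_s$, and the price rises along it by $-\epsilon_i\xi_s$.

The nodes are the portions into which the short arcs divide the lanes. The first and last nodes of the lanes are the *terminals*, and there are at most $2w$ of them.

At odd levels, (4) says that flow is conserved. At even levels, it says that the price rises are differences of node prices $\pi$. The condition $(\xi_s,\zeta_s)\in\Gamma_s$ says that the price rise is a subgradient, at the flow, of a convex arc cost.

Let $u$ list the flows entering the lanes on the left and leaving them on the right. Let $\eta=(-\pi^{\rm left},\pi^{\rm right})$, and let $V(u)$ be the minimum cost of a flow with ends $u$. Summation by parts shows that a run is an optimal flow with $\eta\in\partial V(u)$, and that for two runs

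$$\sum_s\Delta\xi_s\,\Delta\zeta_s=\Delta\eta\cdot\Delta u.\tag{5}$$

We shall use Sauer's lemma [17]. Suppose that $Q$ yes-or-no tests are applied to a family of objects, and that no $d+1$ of the tests exhibit all $2^{d+1}$ combinations of answers. Then at most $(Q+1)^d$ answer vectors occur. The idea of combining this lemma with planarity has been used for distances by Li and Parter [14].

**Lemma 1**

*Let $N_k(K)$ be the largest number of pairwise separated runs in a chain of width $k$ and size at most $K$. For fixed $k$, $N_k(K)$ is bounded by a polynomial in $K$.*

**Proof:**

We use induction on $k$, starting from $N_0=1$. Take a finite set of pairwise separated runs in a chain of width $k$.

*Step 1: Reduction to general position.* For each even level, insert an initial step with staircase $\zeta=0$. The network is now connected. Restrict each arc cost to a compact interval containing the flows used by our runs. Then extend it to the whole line with slopes $-R$ and $R$, where $R$ is large. Our runs remain runs, and the size is at most $K'=5(K+k)$.

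Now $V$ is finite on the $(2w-1)$-dimensional space where total inflow equals total outflow. Let it be the maximum of $P$ affine functions, with $P$ minimal. If the same affine functions are active at the ends $u$ of two runs, then $\Delta\eta\cdot\Delta u=0$. By (5), our runs therefore determine distinct faces of the epigraph of $V$. Their number is thus at most $(P+1)^{2w}$, and it suffices to bound $P$.

Perturb the slopes and breakpoints of the arc costs so that they are linearly independent over the rationals. The costs grow at infinity, so the perturbed functions $V$ converge to the original one as the perturbation vanishes. They are also uniformly Lipschitz. Passing to a subsequence on which their affine pieces converge or tend to $-\infty$, we see that a bound on $P$ passes to the limit. We may therefore assume this independence.

Inside each of the $P$ regions of linearity, choose a point $u$ whose $2w-1$ free coordinates are rationally independent of the breakpoints. Choose an optimal flow and prices for each such point. Let $\mathcal R$ be the resulting set of runs.

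Call an arc *basic* in a run of $\mathcal R$ if its flow is not a breakpoint. The basic arcs contain no cycle, since a cycle would give a relation among slopes. They meet every cut, since otherwise conservation would give a relation among breakpoints and the coordinates of $u$. They therefore form a spanning tree.

The price rise on a nonbasic arc is a signed sum of slopes of other arcs, so it is not one of the arc's own slopes. Hence every $(\xi_s,\zeta_s)$ is interior to a side. Call the list of these sides the *pattern* of the run. The pattern determines the prices up to a constant, and so determines the gradient of $V$. Thus $\mathcal R$ has $P$ distinct patterns. Moreover, for two runs of $\mathcal R$,

$$\text{different sides at step }s\quad\text{imply}\quad\Delta\xi_s\Delta\zeta_s>0.\tag{6}$$

*Step 2: Few alternations on the top lane.* Take two runs of $\mathcal R$, and let $\phi=\Delta\pi$. We first show that every component $S$ of the subgraph induced by $\{\phi\ge\gamma\}$ contains a terminal.

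Suppose that $S$ contains none. On each arc between $S$ and its complement, $\phi$ is strictly larger at the end in $S$. By monotonicity, the change of flow into $S$ along each such arc is nonnegative. These changes sum to zero, so all of them vanish. One of the arcs is basic in the first run, and on that arc equal flows force equal price rises. This is a contradiction. The same argument applies to $\{\phi\le\gamma\}$.

We claim that there are no steps $s_1<\dots<s_{4w+2}$ of level 1 at which $\Delta\zeta$ has the strict signs $+,-,\dots,+,-$.

Suppose there are. For $j=1,\dots,2w+1$, let $a_j$ maximize $\phi$ among the nodes of lane 1 between $s_{2j-1}$ and $s_{2j}$. Each $a_j$ is joined to a terminal by a path on which $\phi\ge\phi(a_j)$. Two of them, $a_j$ and $a_l$ with $j<l$, reach the same terminal. They are therefore joined by a path on which
$$\phi\ge\gamma=\min\{\phi(a_j),\phi(a_l)\}.$$

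The node just after $s_{2j}$ has $\phi<\phi(a_j)$, and the node just before $s_{2l-1}$ has $\phi<\phi(a_l)$. So some node of lane 1 between $a_j$ and $a_l$ has $\phi<\gamma$. It is joined to a terminal by a path on which $\phi<\gamma$. The two paths are disjoint, yet their ends alternate around the boundary of the drawing. This is impossible, and the claim follows.

*Step 3: The rank of a pattern.* For a run of $\mathcal R$, erase the nonbasic arcs from the drawing. What remains is a tree $\mathcal T$. For half-integers $a\le b$, let $\mathcal T[a,b]$ be its part in the slab between abscissas $a$ and $b$. Call a component of $\mathcal T[a,b]$ *crossing* if it meets both sides of the slab.

The *rank* $\rho(a,b)$ is the number of crossing components. It depends only on the pattern within the slab. We have $1\le\rho(a,b)\le w$ and $\rho(a,a)=w$. Narrowing a slab cannot lower its rank.

Let $T_r$ be the largest number of distinct patterns of rank at least $r$ that the runs of $\mathcal R$ have on any one slab. Then $T_{w+1}=0$ and $P\le T_1$. We shall bound $T_r$ in terms of
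$$M=1+K'T_{r+1}.$$

Fix $[a,b]$, and consider the runs having rank exactly $r$ there. For each of them, let $a'$ be least with $\rho(a,a')=r$, and let $b'$ be greatest with $\rho(b',b)=r$.

There are at most $M$ possibilities for $a'$ together with the pattern on $[a,a']$. Indeed, either $a'=a$, or that pattern consists of a pattern of rank greater than $r$ followed by one more side. The same bound holds for $b'$ and $[b',b]$. If $a'\ge b'$, these data determine the whole pattern. It remains to treat the middle slab when $a'<b'$.

*Step 4: Few values in the middle.* Let $s$ be a step of level 1. We show that, among the runs under consideration with $a'<s<b'$, the price rise $\zeta_s$ takes at most $K'+M^2$ values. If the arc $s$ is basic, then $\zeta_s$ is one of its at most $K'$ slopes. So suppose that it is not basic.

Let $A$ and $B$ be the points of lane 1 at abscissas $s-\frac12$ and $s+\frac12$. Since $\mathcal T$ is connected, the component of $\mathcal T[a,b]$ containing $A$ meets at least one side of the slab. If it met only the left side, it would supply an extra crossing of $[a,a']$, and so $\rho(a,a')>r$. If it met only the right side, then $\rho(b',b)>r$. Hence it is crossing, and so is the component containing $B$.

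Two disjoint trees in a rectangle cannot both meet its left, right and top sides. The two components therefore coincide. Thus the path $C$ from $A$ to $B$ in $\mathcal T$ stays within $[a,b]$.

The leftmost part of $C$ is a rung $l<s$, and its rightmost part is a rung $l'>s$. The path crosses $[l+\frac12,s-\frac12]$ both before and after it uses the rung $l$. These two crossings lie in different components of $\mathcal T[l+\frac12,s-\frac12]$, because the only path between them in $\mathcal T$ uses that rung. The other $r-1$ crossing components of $\mathcal T[a,b]$ supply $r-1$ more. Thus
$$\rho(l+\tfrac12,s-\tfrac12)>r,\qquad\text{and likewise}\qquad\rho(s+\tfrac12,l'-\tfrac12)>r.$$

As in Step 3, there are at most $M$ possibilities for $l$ with the pattern on $[l-\frac12,s-\frac12]$. There are at most $M$ for $l'$ with the pattern on $[s+\frac12,l'+\frac12]$. These data determine $C$ and the slopes along it, and hence they determine $\zeta_s$.

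*Step 5: Counting.* Fix $a'<b'$. Use the tests "$\zeta_s\ge z$", where $s$ is a step of level 1 in $(a',b')$ and $z$ is one of the values from Step 4. There are at most $Q=K'(K'+M^2)$ tests.

Suppose that $4w+2$ tests exhibited all combinations of answers. They would belong to distinct steps, and two runs with opposite alternating answers would contradict Step 2. By Sauer's lemma, the vector of level 1 values $\zeta_s$ on $[a',b']$ has at most $(Q+1)^{4w+1}$ possibilities.

Fix this vector too. By (6), runs with different patterns on $[a',b']$ are then separated at a step of level greater than 1. They give pairwise separated runs of a single chain of width $k-1$ and size at most $K'$. Altogether,

$$T_r\le T_{r+1}+M^2(Q+1)^{4w+1}N_{k-1}(K').\tag{7}$$

Applying (7) for $r=w,w-1,\dots,1$ bounds $P$ by a polynomial in $K$. ∎

**Proof of Theorem 1:**

Use one lane for each facility. Represent each period by $w-1$ rungs followed by $w$ storage arcs. Let the flow in a lane be the inventory plus the requirements accumulated since the start of the block. This removes the requirements and only translates the storage costs. We obtain a chain of width $2w-1$ and size at most $3K$, whose function $V$ is a translate of $V_I$.

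At each vertex of the epigraph, choose a subgradient $\eta$ whose supporting hyperplane touches only that vertex. Linear programming duality extends $\eta$ to node prices, which form a run together with an optimal flow. For distinct vertices $\Delta\eta\cdot\Delta u>0$, so by (5) the runs are separated. Lemma 1 completes the proof. ∎

## 4. A Parametric Procedure for Facilities in Series

Theorem 1 allows us to summarize the two halves of the horizon independently and then to combine the summaries.

**Theorem 2**

*Let $H$ be a fixed path.*

(a) *Let the requirements and limits of a fixed number $q$ of periods range over a bounded box, with all other parameters held constant. Then $G$ has $K^{O(1)}$ linear pieces.*

(b) *On any segment of parameter sets, $G$ has $K^{O(\log 2n)}$ linear pieces.*

(c) *For integer data written in binary, feasibility can be decided and an optimal schedule found in NC.*

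In case (b), optimal schedules need only be computed at the breakpoints of $G$. Linear interpolation supplies the others.

**Proof:**

We use the following standard fact. In fixed dimension, a product, a linear image, or a section by linear equations increases the number of vertices of polytopes at most polynomially. The numbers of vertices and facets are also polynomially related. The resulting lists can be found in NC by examining all subsets of bounded size.

Let $\bar\gamma_I$ be the sum of the largest finite values of the cost functions in $I$. Define
$$E_I=\{(y,y',\gamma):V_I(y,y')\le\gamma\le\bar\gamma_I\}.$$
By Theorem 1, this polytope has at most $2K^c$ vertices.

Suppose that $I$ consists of $I'$ followed by $I''$. Then $E_I$ is obtained from $E_{I'}\times E_{I''}$ by equating the two middle inventory vectors, adding the costs, and discarding the middle inventories. Call this operation *joining*.

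Parameters enter (1) and (2) linearly, so a fixed number of them may be carried along as extra coordinates. The polytope of a single period then still has $K^{O(1)}$ vertices. It is a projection of a polytope of fixed dimension described by $O(K)$ inequalities. The graph of $G$ is the lower boundary of the section $y=y'=0$ of the polytope for the whole horizon.

For (a), divide the horizon into the $q$ affected periods and at most $q+1$ blocks with constant data. A fixed number of joinings gives the result.

For (b), parametrize the segment by $\lambda\in[0,1]$, and carry $\lambda$ as a coordinate. Let $B(I)$ be the number of vertices of the resulting polytope. Cut $[0,1]$ at the $\lambda$-coordinates of all vertices belonging to $I'$ or $I''$. Over each closed subinterval, each of the two polytopes is the convex hull of its two end sections, and so has at most $4K^c$ vertices. Joining them over each subinterval gives
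$$B(I)\le\big(B(I')+B(I'')+1\big)K^{O(1)}.$$
Repeated halving proves (b).

For (c), compute the polytopes $E_I$ upward through a balanced binary division of the horizon, retaining only their vertices. Network constraints are totally unimodular, so these vertices are integral and have polynomially many digits. Each of the $O(\log n)$ rounds is therefore in NC.

Then proceed downward. Given integral end inventories for $I$, choose the lexicographically least optimal middle inventory. This is a problem of fixed dimension, and its solution is again integral. Once all inventories are known, (1) determines the shipments. ∎

## 5. Systems with Many Reversals

We now show that Theorem 2(a) and (b) fail for every other connected graph, that (c) fails for these graphs unless NC = P, and that (b) is sharp.

Call $f:[0,U]\to[0,U]$ a *unit map* if it is continuous and piecewise linear, with slopes in $\{-1,0,1\}$, and if $U$, $f(0)$ and its breakpoints are integers.

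**Theorem 3**

*Let $H$ be a fixed connected graph that is not a path.*

(a) *Let $f_1,\dots,f_L$ be unit maps on $[0,U]$, each with at most $m$ pieces. There is a problem on $H$ with $3L+1$ periods and $K=O(mL)$ that has the following properties. Its only nonzero requirements are $\lambda$ and $-\lambda$, at two facilities in period one. For each $\lambda\in[0,U]$ the optimal schedule is unique, and it ships $f_L\circ\dots\circ f_1(\lambda)$ in the last period.*

(b) *In such a problem $G$ can have at least $2^L$ pieces as a function of $\lambda$, with $K=O(L)$.*

(c) *For binary integer data, deciding whether some optimal schedule makes a given shipment positive is P-complete under logarithmic-space reductions. Computing the minimum cost is P-hard.*

**Theorem 4**

*In Veinott's model, for infinitely many $n$, there are integer costs with at most three pieces each and a segment of requirement vectors on which $G$ has $n^{\Omega(\log n)}$ pieces.*

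Theorem 4 applies to every path with an edge, since the other facilities can be shut down by their limits. Before proving the two theorems, we show how costs can dictate the division of a quantity into two parts.

Let $\sigma$ be a continuous function on $[a,b]$ with at most $m$ linear pieces, each of slope 0 or 1. Number the pieces from the left. Define convex functions $\varphi$ on $[\sigma(a),\sigma(b)]$ and $\psi$ on $[a-\sigma(a),b-\sigma(b)]$, each zero at its left end, as follows.

* If piece $j$ has slope 1, give $\varphi$ slope $j$ on the image of that piece under $\sigma$.
* If piece $j$ has slope 0, give $\psi$ slope $j$ on its image under $u\mapsto u-\sigma(u)$.

A *$\sigma$-split* of $u$ is a choice of $\alpha$ at cost $\varphi(\alpha)+\psi(u-\alpha)$. It is feasible only if $u\in[a,b]$. The *intended* choice is $\alpha=\sigma(u)$. Its cost $\Phi(u)$ has slope $j$ on piece $j$. Moving $\alpha$ away from $\sigma(u)$ exchanges an earlier piece of one kind for a later piece of the other kind. Hence

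$$\varphi(\alpha)+\psi(u-\alpha)\ge\Phi(u)+|\alpha-\sigma(u)|.\tag{8}$$

**Lemma 2**

*Suppose that a schedule is determined in $L$ stages. Stage $j$ receives a number $u_j$, where $u_1$ is given. It makes either one split $\alpha$ or two splits $\alpha,\beta$ of $u_j$, each with at most $m$ pieces. It passes on $\alpha$ or $\alpha-\beta$ respectively, plus a constant. Assume that the intended map $u_j\mapsto u_{j+1}$ is 1-Lipschitz.*

*Multiply the costs of stage $j$ by $\theta^{L-j}$, where $\theta\ge2m+2$, and let all other costs be zero. If the schedule of intended choices is feasible, it is the unique optimal schedule.*

**Proof:**

Let $u_j^*$ be the numbers received under the intended schedule. For any feasible schedule, let $e_j$ be the sum of the deviations $|\alpha-\sigma(u_j)|$ over the splits of stage $j$. Then $|u_j-u_j^*|\le\sum_{i<j}e_i$. By (8), the excess cost of this schedule is at least
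$$\sum_j\theta^{L-j}\Big(e_j-2m\sum_{i<j}e_i\Big)\ \ge\ \Big(1-\frac{2m}{\theta-1}\Big)\sum_j\theta^{L-j}e_j .$$
This is positive unless every $e_j$ vanishes. ∎

**Proof of Theorem 3, parts (a) and (b):**

Either $H$ is a cycle or it has a vertex of degree at least three. In both cases there are facilities $A,B,C$, any two of which are joined by a path avoiding the third. Fix the inventories of all other facilities at zero. In each period we open just one of these three paths. Open quantities to which we assign no cost are free, with limits $\pm4U$.

Write a unit map as $f=\sigma-\tau$. Here $\sigma(0)=f(0)$ and $\tau(0)=0$, and $\sigma$ and $\tau$ have slope 1 where $f$ has slope $1$ and $-1$ respectively. Their other slopes are zero. Suppose that $A,B,C$ hold the inventories $u,-u,0$. One stage takes three periods.

1. Ship $\alpha$ from $A$ to $C$. Charge the two costs of a $\sigma$-split to this shipment and to the closing stock $u-\alpha$ at $A$.
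2. Ship $\beta$ from $C$ to $B$. Charge the two costs of a $\tau$-split to this shipment and to the closing backlog $u-\beta$ at $B$.
3. Open the path from $A$ to $B$, and require the closing inventory at $A$ to be zero.

Now $C,B,A$ hold $\alpha-\beta,\ \beta-\alpha,\ 0$. Interchange the names $A$ and $C$, and begin the next stage.

Start with requirements $-\lambda$ at $A$ and $\lambda$ at $B$, and use one stage for each $f_j$. In the last period, open the path from $A$ to $B$ to clear the inventories. The intended schedule is feasible, so Lemma 2 gives (a).

For (b), take $U=2^L$ and $f_j(u)=|u-2^{L-j}|$. The last shipment alternates between 1 and 0 as $\lambda=0,1,\dots,2^L$. By the remark on uniqueness in Section 2, $G$ has at least $2^L$ pieces. ∎

**Proof of Theorem 3, part (c):**

The decision problem is in P by linear programming. We reduce from the circuit value problem for NOR gates, which is P-complete [9]. The gates are numbered $1,\dots,L$, and each has at most two earlier gates as inputs. A gate is true exactly when none of its inputs is true. The value of gate $L$ is sought.

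We store the computation in the digits of one integer, as Karloff and Ruzzo do in [12]. Put
$$U=8^L,\qquad W_j=8^{L-j},\qquad R_j=2\sum_{i>j}W_i .$$
Let $b_j$ be the sum of $W_i$ over the gates $i$ having $j$ as an input. For $j<L$, define
$$f_j(dW_j+z)=\begin{cases}z+b_j,&d=0,\\ z,&d=1,2,\end{cases}\qquad 0\le z\le R_j .$$
Since $2R_j+b_j<W_j$, we can fill each of the two gaps by descending with slope $-1$ to zero and remaining there. Keep $f_j$ constant after $2W_j+R_j$. This gives a unit map with at most eight pieces. Let $f_L(u)=\max(1-u,0)$.

Start from $\lambda=0$. By induction, stage $j$ receives $\sum_{i\ge j}d_iW_i$, where $d_i$ counts the true inputs of gate $i$ among gates $1,\dots,j-1$. The last shipment is therefore the value of gate $L$. With $\theta=32$, all data have $O(L)$ digits and can be written in logarithmic space.

Finally, append a stage for the identity map. That stage costs twice the value of gate $L$, while the costs of the earlier stages are multiples of 32. So the minimum cost also reveals the answer. ∎

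When $H$ is a triangle, the network can be drawn as nested triangles, one for each period. It is planar and has bounded treewidth. Replacing each piecewise-linear cost by parallel arcs gives the statement about minimum cost flow made in Section 1.

**Proof of Theorem 4:**

In period $t$, the plant divides $u=y_{t-1}-r_t$ into $y_t$ and $-x_t$. Its storage and production costs can therefore implement any split. By Lemma 2, we can make the unique optimal inventories obey
$$y_t=\sigma_t(y_{t-1}-r_t),$$
with a final period that clears the inventory at no cost. We use a recursion of additions and subtractions in the manner of Ben-Or and Cleve [3].

Fix $k\ge2$, and put $M=3^k$ and $W_j=(8M)^{k-j}$. Call $\lambda$ *admissible* if
$$\lambda=\sum_{i=1}^kd_iW_i,\qquad d_i\in\{0,\dots,M-1\}.$$
Write $\lambda_j=\sum_{i>j}d_iW_i$, so that $0\le\lambda_j\le W_j/8$.

For $j=0,\dots,k-1$, we construct sequences of periods $P_j^+$ and $P_j^-$. They turn an inventory $y$ into $y+\lambda_j$ and $y-\lambda_j$ respectively, whenever $\lambda$ is admissible and $|y|\le W_j/4$. The sequence $P_0^\pm$ is a single period with requirement $\mp\lambda$ and the identity map.

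For $j\ge1$, let $s_j$ be the continuous function with $s_j(0)=0$ that has slope 0 on the intervals
$$[(2e+\tfrac12)W_j,\ (2e+\tfrac32)W_j],\qquad e=0,\dots,M-2,$$
and slope 1 elsewhere. Then
$$s_j(2dW_j+z)=dW_j+z\qquad\text{for } d=0,\dots,M-1\text{ and }|z|\le W_j/2.$$
Collapsing these intervals one at a time, from right to left, implements $s_j$ in $M-1$ periods. Each of these periods has zero requirement and a map with three pieces.

Let $P_j^+$ consist of $P_{j-1}^+$, $P_{j-1}^+$, $s_j$ and $P_{j-1}^-$, in that order. Since $\lambda_{j-1}=d_jW_j+\lambda_j$ and $|y+2\lambda_j|\le W_j/2$, the inventory passes through the values
$$y,\qquad y+\lambda_{j-1},\qquad y+2\lambda_{j-1},\qquad y+\lambda_{j-1}+\lambda_j,\qquad y+\lambda_j .$$
Each of the three recursive parts receives an inventory of magnitude at most $W_{j-1}/8+3W_j/8\le W_{j-1}/4$, as required. To obtain $P_j^-$, negate all requirements and replace each map $\sigma(u)$ by $-\sigma(-u)$.

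Use $P_{k-1}^+$ followed by the clearing period. This takes $n\le9^k$ periods. Every map fixes zero and is 1-Lipschitz. Defining the splits on $[-nW_0,nW_0]$ therefore makes the intended schedule feasible for all $\lambda\in[0,W_0]$.

For admissible $\lambda$, we have $y_{n-1}=d_k$. As $\lambda$ increases through the admissible values, this inventory runs through $0,\dots,M-1$ a total of $M^{k-1}$ times. Hence $G$ has at least $3^{k(k-1)}=n^{\Omega(\log n)}$ pieces. ∎

Negative requirements and disposal are not essential in this example. They can be removed by adding a large constant to each requirement and translating the production costs and limits accordingly.

We leave two matters open. First, the exponent obtained from (7) grows rapidly with $w$, and we have not determined its true order. Second, our classification allows storage costs and limits at every facility, including the suppliers. A supplier whose storage is always free and unlimited is a special case. We do not know whether Theorem 1 remains true when such a supplier serves the interior facilities of a line.
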